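# Strong Consistency of the Jackknife for Trimmed L-Estimators, Monotone M-Estimators and the Spatial Median

Claude

*Autonomous unpublished manuscript*

**Abstract**

Almost sure convergence of the jackknife variance estimator is usually derived from uniform differentiability of the underlying functional. This paper asks what the almost sure statement really requires. For a population with a positive continuous density on the line, necessary and sufficient conditions are found for two classes: trimmed L-estimators with a nonnegative atomless weight measure, and location M-estimators whose score is continuous, monotone and constant outside a bounded interval. For L-estimators the largest weight must be $o(1/\log n)$. For M-estimators the condition is strictly weaker. Both conditions admit functionals that are not uniformly differentiable. For the spatial median of a density that is continuous and positive at the median, the jackknife is strongly consistent in dimension three or more, but only weakly consistent in the plane. There we find all its limit points, one of which is the zero matrix, and an integral test that replaces the law of the iterated logarithm for the studentized estimator.

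*Keywords:* Jackknife, strong consistency, uniform differentiability, L- and M-estimators, spatial median, integral test.

## 1. Introduction

Let $X_1,X_2,\ldots$ be i.i.d. with distribution $F$, and let $\theta=T(F)$ be estimated by $T_n=T(F_n)$, where $F_n$ is the empirical distribution. For many functionals $T$,
$$n^{1/2}(T_n-\theta)\to_d N(0,\sigma^2).\tag{1.1}$$
Write $T_{ni}$ for the estimate computed without $X_i$, and $\bar T_n$ for the average of the $T_{ni}$. The jackknife estimator $s_n^2=(n-1)\sum_i(T_{ni}-\bar T_n)^2$ is strongly consistent if
$$s_n^2\to\sigma^2\quad a.s.\tag{1.2}$$
The almost sure form matters when the data are monitored as they accumulate. For instance, it turns the law of the iterated logarithm (LIL) for $T_n$ into
$$\limsup_{n\to\infty}\frac{n(T_n-\theta)^2}{2s_n^2\log\log n}=1\quad a.s.\tag{1.3}$$

Parr (1985) obtained (1.2) from uniform Fréchet differentiability in the sup norm. Shao (1988) weakened this to uniform weak differentiability in a stronger metric $\rho^*$, and left open whether M-functionals have that property; see also Shao (1993). The results for L-estimators in these papers, in Parr and Schucany (1982) and in Gottlieb (2003) assume a bounded weight function. Those for M-estimators, from Reeds (1978) to the high-dimensional work of Lin et al. (2024), assume a score that is differentiable in the parameter. At the other extreme, the jackknife for the sample median is not even weakly consistent (Efron, 1982).

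The purpose of this paper is to locate the point at which (1.2) breaks down. Under the assumptions of Section 2, which include regularity of the density of $F$, the answers are as follows.

(a) For a trimmed L-estimator with a nonnegative atomless weight measure, (1.2) holds if and only if the largest weight is $o(1/\log n)$.

(b) For a location M-estimator with a continuous monotone score that is constant outside a bounded interval, (1.2) holds if and only if an averaged form of that condition holds for the increments of the score.

(c) For the spatial median in $\mathbf R^d$, the matrix form of (1.2) holds when $d\ge3$ and fails when $d=2$, although weak consistency holds in both cases. In the plane the squared studentized error exceeds $\log n\,\log\log n$ infinitely often, in contrast with (1.3).

In case (c), covariance estimators of the plug-in type were studied by Bose and Chaudhuri (1993) and Möttönen, Nordhausen and Oja (2010). The failure in the plane occurs when the estimate lies at or very near an observation. Drezner and Simchi-Levi (1992) found that, for a uniform sample from a disc, it equals an observation with probability about $1/n$.

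Section 2 describes the functionals and shows how restrictive uniform differentiability is. Section 3 states the results on the jackknife, and Section 4 proves them.

## 2. The functionals and their differentiability

In Examples 2.1 and 2.2, $F$ has a positive continuous density $f$ on $\mathbf R$, and $\mu$ is an atomless probability measure with compact support. Put
$$a_{nk}=\mu\big((k-1)/n,\;k/n\big],\qquad k\in\mathbf Z .$$
Then $\max_k a_{nk}\to0$.

**Example 2.1. L-estimators.** Let $\mu$ be supported in $[\alpha,1-\alpha]$ with $\alpha>0$, and let $T(G)=\int G^{-1}d\mu$. Then $T_n=\sum_k a_{nk}X_{(k)}$. Put $q=1/(f\circ F^{-1})$ and $W(u)=\int_0^u q\,d\mu$. By weak convergence of the quantile process, (1.1) holds with $\sigma^2=\operatorname{Var}W(\xi)$, where $\xi$ is uniform on $(0,1)$.

**Example 2.2. M-estimators.** Let $\psi(x)=\mu(-\infty,x]-b$ with $0<b<1$. Up to a constant factor, this is the general continuous nondecreasing score that changes sign and is constant outside a bounded interval. Let $T(G)$ be the midpoint of the set of roots of $\int\psi(x-t)dG(x)=0$. The function $\lambda(t)=E\psi(X_1-t)$ has the continuous negative derivative $-\int f(x+t)d\mu(x)$. With $\beta=-\lambda'(\theta)$, we have $T_n\to\theta$ a.s., and (1.1) holds with $\sigma^2=E\psi^2(X_1-\theta)/\beta^2$ (Huber, 1964).

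**Example 2.3. The spatial median.** Let the observations lie in $\mathbf R^d$, $d\ge2$, and let $T(G)$ minimize $\int(|x-t|-|x|)dG(x)$. Assume that $F$ has a density $f$ that is continuous and positive at $\theta$. Put $U(x)=x/|x|$, $U(0)=0$, $Q(x)=[I-U(x)U(x)^\tau]/|x|$, and
$$H=EQ(X_1-\theta),\qquad \Sigma=\operatorname{Cov}U(X_1-\theta),\qquad V=H^{-1}\Sigma H^{-1}.$$
The estimate is a.s. unique for $n\ge3$, and $n^{1/2}(T_n-\theta)\to_d N(0,V)$ (Brown, 1983; Möttönen et al., 2010). The jackknife estimator of $V$ is
$$V_n=(n-1)\sum_i(T_{ni}-\bar T_n)(T_{ni}-\bar T_n)^\tau .$$

For distributions on the line with finite mean, let $\rho^*(G,G')=\|G-G'\|_1+\|G-G'\|_\infty$. Following Shao (1988), $T$ is *uniformly $\rho^*$-weakly differentiable* at $F$ if there is a function $\phi_F$ with $\int\phi_FdF=0$ such that
$$T(G)-T(G')=\int\phi_F\,d(G-G')+o(\rho^*(G,G'))\tag{2.1}$$
whenever $G,G'\to F$ in $\rho^*$ and $T(G),T(G')\to T(F)$.

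**Proposition 2.1.** *In Example 2.1 or 2.2, let $F$ have a finite mean. If $T$ is uniformly $\rho^*$-weakly differentiable at $F$, then $\mu$ has a bounded density.*

**Proof.** In Example 2.1 take a short interval $[x,x+\ell]$. For $F(x)\le p\le F(x+\ell)$, let $G_p$ equal $p$ on $[x,x+\ell)$ and $F$ elsewhere. For $p<p'$ we have $T(G_p)-T(G_{p'})=\ell\mu(p,p']$, while the right side of (2.1) is $O(p'-p)$. Compactness of the support gives the result.

In Example 2.2 take $\theta=0$. Contaminating $F$ by a point mass shows that $\phi_F=\psi/\beta$. Fix $x$ and a large $y$, and let
$$G_u=(1-\varepsilon-\eta)F+\varepsilon\delta_x+u\delta_y+(\eta-u)\delta_{-y},\qquad 0\le u\le\eta,$$
with $\eta$ and $\varepsilon/\eta$ small. Then $t(u)=T(G_u)$ solves
$$(1-\varepsilon-\eta)\lambda(t)+\varepsilon\psi(x-t)+u-\eta b=0,$$
and its range is a neighborhood of $0$. By (2.1), $|u-u'|\le2\beta|t(u)-t(u')|$. The equation now shows that $\psi$ is Lipschitz near $x$. □

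**Remark.** If $\mu$ has an unbounded density, the M-functional is weakly differentiable by Theorem 2.3(i) of Shao (1988), but it is not uniformly so. The question left open there thus has a negative answer in general.

## 3. The jackknife

We begin with the two classes on the line.

**Theorem 3.1.** *In Example 2.1, $s_n^2\to_p\sigma^2$. The convergence is almost sure if and only if*
$$\max_k a_{nk}\,\log n\to0.\tag{3.1}$$
*If (3.1) fails, then $\limsup s_n^2>\sigma^2$ a.s.*

**Theorem 3.2.** *In Example 2.2, $s_n^2\to\sigma^2$ a.s. if and only if*
$$\sum_k a_{nk}\big(n^{\,c\,a_{nk}}-1\big)\to0\qquad\text{for every }c>0.\tag{3.2}$$
*If (3.2) fails, then $\liminf s_n^2<\sigma^2$ a.s.*

Neither condition involves $F$. Condition (3.1) is the Dini–Lipschitz condition on the distribution function of $\mu$, and it implies (3.2). Its sufficiency is related to classical strong laws for weighted sums (Chow, 1966). The main work in both theorems is necessity.

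**Example 3.1.** (i) If $\mu$ is a rescaled Cantor measure, then $\max_k a_{nk}=O(n^{-\log2/\log3})$. Both jackknife estimators are strongly consistent, although there is no weight function, $\psi'=0$ almost everywhere, and Proposition 2.1 rules out (2.1).

(ii) Let $\mu(x_0,x_0+h]$ be a constant multiple of $(\log 1/h)^{-\gamma}$ for small $h$, and let $\mu$ have a bounded density elsewhere. Then $\max_k a_{nk}$ has exact order $(\log n)^{-\gamma}$, so (3.1) holds if and only if $\gamma>1$. Condition (3.2) holds if and only if $\gamma\ge1$. Indeed, for $\gamma<1$ its largest term diverges. For $\gamma=1$ the factors $n^{ca_{nk}}-1$ are bounded and tend to zero uniformly away from $x_0$.

On the line, an atomless $\mu$ must be quite rough for (1.2) to fail. In the plane it fails for a standard estimator. In Example 2.3 define the proximal (soft thresholding) map $\Pi$ and the matrix function $\Gamma$ by
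$$\Pi(z)=\arg\min_v\{\tfrac12v^\tau Hv+|v|-z^\tau v\},\qquad \Gamma(z)=\operatorname{Cov}\Pi\big(z-U(X_1-\theta)\big).$$
Since $\Pi$ vanishes on the closed unit ball, $\Gamma(0)=0$.

**Theorem 3.3.** *Consider Example 2.3.*

*(i) If $d\ge3$, then $V_n\to V$ a.s.*

*(ii) If $d=2$, then $V_n\to_pV$, but with probability one the set of limit points of $V_n$ is $\{\Gamma(z):z\in\mathbf R^2\}\cup\{V\}$. In particular, the zero matrix is a limit point.*

The next result determines how small $V_n$ becomes, and what replaces (1.3). Put $t_n^2=n|T_n-\theta|^2/\operatorname{tr}V_n$.

**Theorem 3.4.** *Consider Example 2.3 with $d=2$, and let $c_n>0$ be nondecreasing.*

*(i) If $\sum(nc_n)^{-1}=\infty$, then $\liminf c_n\operatorname{tr}V_n=0$ and $\limsup t_n^2/c_n=\infty$ a.s.*

*(ii) If $\sum(nc_n)^{-1}<\infty$, then $c_n\operatorname{tr}V_n\to\infty$ and $t_n^2/c_n\to0$ a.s.*

**Remarks.** (i) The confidence discs $\{t:n|T_n-t|^2\le c_n\operatorname{tr}V_n\}$ contain $\theta$ for all large $n$ with probability one or zero, according as the series converges or diverges. They miss $\theta$ infinitely often when $c_n$ is any multiple of $\log\log n$, of $\log n$, or of $\log n\log\log n$.

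(ii) The excess comes from the jackknife, since $T_n$ itself obeys the usual LIL by its Bahadur representation (see Chaudhuri, 1992).

Deleting several observations at a time, as in Shao and Wu (1989), removes the difficulty. Let $T_{nD}$ be the estimate without the observations indexed by $D$. Let $V_{n,k}$ be $n(n-k)/k$ times the covariance matrix of $T_{nD}$ over all sets $D$ of size $k$.

**Proposition 3.1.** *In Example 2.3, if $k_n\to\infty$, however slowly, and $k_n\le n^{1/4}$, then $V_{n,k_n}\to V$ a.s.*

## 4. Proofs

The letters $c$ and $C$ denote positive constants that may change from line to line. All our statistics are symmetric in the observations. By the Hewitt–Savage law, an inequality for such statistics that holds infinitely often with positive probability does so almost surely.

**Proof of Theorem 3.1.** The estimates obtained by deleting $X_{(k)}$ and $X_{(k+1)}$ differ by $a_{n-1,k}(X_{(k+1)}-X_{(k)})$. Hence
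$$s_n^2=\frac{n-1}{n^3}\sum_{i<j}(W_{nj}-W_{ni})^2,\qquad W_{ni}=\sum_{k<i}a_{n-1,k}\,n(X_{(k+1)}-X_{(k)}).\tag{4.1}$$
Let $\xi_j=F(X_j)$, and let $e_{nk}=\xi_{(k+1)}-\xi_{(k)}$ be the uniform spacings. Almost surely, $X_{(k+1)}-X_{(k)}=(1+o(1))q(k/n)e_{nk}$, uniformly over the $k$ with positive weight.

For each $n$, the spacings are distributed as independent exponential variables divided by their sum. Bernstein's inequality therefore gives, for fixed $0<\varepsilon<1$ and large $n$,
$$P\Big\{\max_i\Big|\sum_{k<i}a_{n-1,k}\,q(k/n)(ne_{nk}-1)\Big|>\varepsilon\Big\}\le Cn\exp\big(-c\varepsilon^2/\max_k a_{n-1,k}\big).$$
Under (3.1) this is summable. Thus $\max_i|W_{ni}-W(i/n)|\to0$ a.s., and (4.1) gives (1.2). Without (3.1), the same maximum tends to zero in probability, by Chebyshev's inequality at finitely many values of $i/n$ and monotonicity between them.

Now suppose that (3.1) fails. There are $\delta>0$ and infinitely many $N$ for which some interval of length $1/N$ has $\mu$-mass at least $\delta/\log N$. Let $p\in[\alpha,1-\alpha]$ bisect that mass. Put $n=\lfloor N/2\rfloor$ and $k_l=\lceil p(l-1)\rceil$ for $n\le l\le2n$. The cell of length $1/(l-1)$ containing $p$ covers one of the two parts of the interval, so
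$$a_{l-1,k_l}\ge\delta/(2\log N).$$

Let $p'=p+n^{-1/2}$ and $R_l(y)=\#\{j\le l:\xi_j\le y\}$. Lay out $\lfloor n^{-1/2}/w\rfloor$ disjoint intervals of length $w=(\log n)/(8n)$ in $(p,p']$. Each avoids $\xi_1,\ldots,\xi_{2n}$ with probability $(1+o(1))n^{-1/4}$, and these events are negatively correlated. So one of the intervals is empty with probability tending to one. By the central limit theorem, the event
$$R_n(p')<k_n,\qquad R_{2n}(p)>k_{2n}$$
has probability at least $c$.

Suppose both events occur, and let $(y,y+w]$ be the first empty interval. The integer sequence $R_l(y)-k_l$ passes from negative to positive values, and its upward steps are at most one. Let $l$ be its first zero in $[n,2n]$. Then $e_{l,k_l}\ge w$. So, at sample size $l$, the term of index $k_l$ in the sums $W_{li}$ is at least a constant $\varepsilon>0$.

The two events and $l$ are determined by the truncated variables $\min(\max(\xi_j,p),p')$. Given these, the $\xi_j$ below $p$ and above $p'$ are independent and uniform on $(0,p)$ and $(p',1)$, respectively. Hence the variables $le_{lk}$ with $k<R_l(p)$ or $k>R_l(p')$ have conditional means $1+o_p(1)$, conditional variances $O_p(1)$ and nonpositive conditional covariances. The remaining indices, which include $k_l$, have total weight $o_p(1)$ and contribute nonnegative terms. Chebyshev's inequality and monotonicity give, uniformly in $i<j$,
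$$W_{lj}-W_{li}\ge W(j/l)-W(i/l)+\varepsilon I(i\le k_l<j)-o_p(1).$$
By (4.1), $s_l^2\ge\sigma^2+\alpha(1-\alpha)\varepsilon^2-o_p(1)$. This occurs with probability bounded away from zero for arbitrarily large $N$, so $\limsup s_l^2>\sigma^2$ a.s. □

**Proof of Theorem 3.2.** Take $\theta=0$ and put $S_n(t)=\sum_{j\le n}\psi(X_j-t)$. Then $S_n(T_n)=0$ and $S_n(T_{ni})=\psi(X_i-T_{ni})$.

*Sufficiency.* Fix $0<u\le1$ and $K>0$. For $|t|\le1$ let $\Delta_j=\psi(X_j-t)-\psi(X_j-t-u/n)$. When $X_j-t\in((k-1)/n,k/n]$, we have $0\le\Delta_j\le a_{n,k-1}+a_{nk}$. Since $e^z-1-z\le|z|(e^{|z|}-1)$,
$$\log E\exp\Big[\pm K\log n\sum_{j\le n}(\Delta_j-E\Delta_j)\Big]\le CK\log n\sum_ka_{nk}(n^{2Ka_{nk}}-1)=o(\log n).$$
So a deviation of size $\varepsilon$ has probability at most $2n^{-K\varepsilon+o(1)}$, with $K$ arbitrary.

Apply the Borel–Cantelli lemma on the grid of mesh $u/n$ in $[-1,1]$, and note that $nE\Delta_1\to\beta u$ as $t\to0$ and $n\to\infty$. Since $S_n$ is monotone and $u$ is arbitrary, almost surely
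$$S_n(T_n+w/n)\to-\beta w\quad\text{uniformly for bounded }w.$$
As $\psi$ is bounded and uniformly continuous, $n(T_{ni}-T_n)=-\psi(X_i)/\beta+o(1)$ uniformly in $i$. This proves (1.2).

*Necessity.* We use successive parts of the sample, in the manner of sprinkling arguments in percolation. The first part gives $S_n$ its usual slope. The second makes it steeper at one point. The last carries the estimate to that point.

*Step 1: choice of a level.* Suppose that the sum in (3.2), with $c=c_0$, exceeds $\delta>0$ at infinitely many indices $N$. For such an $N$ put $L=\log N$, $h=1/N$ and $m(a)=\#\{k:a_{Nk}\ge a\}$. Then
$$\delta<\int_0^\infty m(a)\,d\big[a(e^{c_0La}-1)\big]\le2c_0L\int_0^\infty a\,m(a)e^{c_0La}da .$$
Choose $K>c_0$ with $2ec_0/(K-c_0)<\delta$. It follows that for some $a>0$, with $m=m(a)$,
$$e^{1-KLa}\le am\le1.\tag{4.2}$$
In particular $1\le m\le1/a\le KL$. Also $a\le\max_ka_{Nk}\to0$. Let $A$ be the union of the $m$ cells of mass at least $a$.

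Put $b_0=\min(b,1-b)/2$ and $n=\lfloor b_0N/(2\beta)\rfloor$, so that $\beta nh\le b_0/2$. Let $0<\varepsilon\le b_0/2$, $\eta=\gamma\varepsilon$ and $n'=\lceil\eta n\rceil$. The constant $\gamma<1$ is fixed in Step 2, and then $\varepsilon$ in Step 3. For $t\in[0,n^{-1/2}]$ let $I_t=[t-3/(\beta n),\,t+3/(\beta n)]$. Call $t$ *regular* if
$$S_n(s)-S_n(s')\ge\beta n(s'-s)-\eta\quad\text{for all }s\le s'\text{ in }I_t .$$
Call $t$ *loaded* if at least $r=\lceil\varepsilon/a\rceil$ of $X_{n+1},\ldots,X_{n+n'}$ lie in $t+A$.

*Step 2: the effect on the jackknife.* Suppose that $t$ is regular and loaded, that $n+n'\le l\le n+3n'$, and that
$$-b+b_0\le S_l(t)\le1-b-b_0.\tag{4.3}$$
Every summand of $S_l$ is nonincreasing. So for $s\le s'$ in $I_t$,
$$S_l(s)-S_l(s')\ge\beta n(s'-s)-\eta+\varepsilon I(s\le t-h,\ s'\ge t+h).\tag{4.4}$$
Since $|S_l(t)|\le1$ and $|S_l(T_{li})|\le1$, all the $T_{li}$ lie in $I_t$. Therefore, uniformly in $i$ and $j$,
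$$\beta n|T_{li}-T_{lj}|\le|\psi(X_i)-\psi(X_j)|+\eta+o(1).$$

Choose $y$ so that $\mu$ is supported in $[1-y,y-1]$. If $X_i>y$ and $X_j<-y$, then $\psi(X_i)-\psi(X_j)=1$, $S_l(T_{li})=1-b$ and $S_l(T_{lj})=-b$. Thus $T_{li}<t<T_{lj}$, and we claim that
$$\beta n(T_{lj}-T_{li})\le1+\eta-\varepsilon.$$
If both points are at least $h$ from $t$, this is (4.4). If one is within $h$ of $t$, apply (4.3) and (4.4) to $t$ and the other point. This gives the bound $(1-b_0+\eta)+b_0/2$, which suffices.

Let $\pi_0=P(X_1>y)P(X_1<-y)>0$. Since $s_l^2\le\frac12\sum_{i,j}(T_{li}-T_{lj})^2$, the strong law gives
$$s_l^2\le(1+3\eta)^2\big[\sigma^2+(\tfrac32\eta-\pi_0\varepsilon)/\beta^2\big]+o(1)\le\sigma^2-\frac{\pi_0\varepsilon}{2\beta^2}+o(1),$$
provided $\gamma$ is small enough. The choice of $\gamma$ depends only on $F$ and $\psi$.

*Step 3: a regular loaded point exists.* Choose points $t\in h\mathbf Z\cap[0,n^{-1/2}]$ one at a time so that the sets $t+A$ are disjoint. Each choice excludes at most $m^2$ grid points, so we obtain at least $N^{1/3}$ points.

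An increment of $S_n$ over a subinterval of $I_t$ of length $u/n$ has mean $\beta u+o(1)$ and variance $O(\max_ka_{nk})=o(1)$. By Chebyshev's inequality and monotonicity, each point is regular with probability $1-o(1)$, uniformly in $t$. Hence, with probability tending to one, at least half the points are regular.

Split the next $n'$ observations into $r$ groups of size at least $\lfloor n'/r\rfloor\ge\gamma na/4$. Since $P(X_1\in t+A)\ge cmh$, a given group meets $t+A$ with probability at least $c_1am$, where $c_1\in(0,1)$ does not depend on $\varepsilon$. By (4.2) and $r\le2\varepsilon/a$,
$$P(t\text{ is loaded})\ge(c_1am)^r\ge\exp\{-2\varepsilon(1-\log c_1)KL\}\ge N^{-1/4}$$
once $\varepsilon$ is small. These events are independent of $X_1,\ldots,X_n$. They are also negatively correlated, being upper tail events for distinct multinomial counts. By Chebyshev's inequality, some regular point is loaded with probability tending to one. Let $t$ be the smallest such point.

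*Step 4: the estimate reaches it.* The value $S_{n+n'}(t)$ lies between $S_{n+n'}(n^{-1/2})$ and $S_{n+n'}(0)$, so it is $O_p(n^{1/2})$. Given the first $n+n'$ observations, the later steps of $l\mapsto S_l(t)$ are i.i.d. and bounded, with mean $O(n^{-1/2})$ and variance bounded below. By the Berry–Esseen theorem, with probability at least $c$ we have
$$S_{n+2n'}(t)<-1\quad\text{and}\quad S_{n+3n'}(t)>1.$$
The steps are at most $1-b$, and $2b_0\le b$. So (4.3) holds at the first $l>n+2n'$ with $S_l(t)\ge-b+b_0$. Step 2 now shows that $\liminf s_l^2<\sigma^2$ a.s. □

For the rest of the paper we consider Example 2.3 with $\theta=0$. Put $S_n(t)=\sum_{j\le n}U(X_j-t)$ and $\lambda(t)=EU(X_1-t)$.

We have $|U(x-t)-U(x)|\le2|t|/|x|$ and $E|X_1|^{-1}<\infty$, so $\lambda(t)=-Ht+o(|t|)$. By convexity, $|\lambda(t)|\ge c\min(|t|,1)$. The sets $\{x:e^\tau U(x-t)>a\}$ are semialgebraic of bounded complexity and hence form a Vapnik–Chervonenkis class. The inequality of Vapnik and Chervonenkis (1971), integrated over $a$, gives $\sup_t|S_n(t)-n\lambda(t)|=O((n\log n)^{1/2})$ a.s. Since $|S_n(T_n)|\le1$,
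$$n|T_n|^2=O(\log n)\quad a.s.\tag{4.5}$$

The relation $v=\Pi(z)$ means that $z-Hv\in\partial|v|$, where $\partial$ denotes the subdifferential. The map $\Pi$ is Lipschitz by strong convexity. For $|z|>1$ we have $z=H\Pi(z)+U(\Pi(z))$. Hence $\Pi$ is one-to-one outside the closed unit ball, and
$$c(|z|-1)_+\le|\Pi(z)|\le C(|z|-1)_+.\tag{4.6}$$
The same identity shows that $\Pi(z-u)-\Pi(z)\to-H^{-1}u$ as $|z|\to\infty$, uniformly for $|u|\le1$. Thus $\Gamma$ is continuous and tends to $V$ at infinity. The law of $U(X_1)$ has the whole unit sphere as its support, so $\operatorname{tr}\Gamma(z)>0$ for $z\ne0$.

Let $X_*$ be the observation nearest to $T_n$ among $X_1,\ldots,X_n$, and put
$$U_{nj}=U(X_j-T_n),\qquad v_n=n(T_n-X_*),\qquad\zeta_n=Hv_n+\sum_{j\ne*}U_{nj}.$$
The optimality condition for $T_n$ says exactly that $v_n=\Pi(\zeta_n)$. If $|\zeta_n|\le1$, then $T_n=X_*$ and $\zeta_n=S_n(X_*)$. Conversely, if $|S_n(X_i)|\le1$ for some $i\le n$, then $T_n=X_i$ and $\zeta_n=S_n(X_i)$.

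**Lemma 4.1.** *The following hold almost surely.*

*(i) $V_n-\Gamma(\zeta_n)\to0$.*

*(ii) For large $n$, $c\min(1,|\zeta_n|^2)\le\operatorname{tr}V_n\le C\min(1,|\zeta_n|^2)$.*

*(iii) If $d\ge3$, then $|\zeta_n|\to\infty$.*

*(iv) Along a subsequence on which $\zeta_n$ is bounded, $X_*\to0$ and $\zeta_n-S_n(X_*)\to0$. Along a subsequence on which $S_n(X_i)$ is bounded, where $i=i(n)\le n$, we have $\zeta_n-S_n(X_i)\to0$.*

**Proof.** Let $r_n=n^{-1/2}\log n$. Among the first $2N$ observations, the expected number in the ball $\{|x|\le4r_N\}$ is $O(N^{1-d/2}\log^dN)$. When $d=2$, the expected number of pairs in this ball at distance at most $N^{-3/5}$ is $O(N^{-1/5}\log^2N)$. Apply Markov's inequality and the Borel–Cantelli lemma along $N=2^k$. For large $n$, the ball $\{|x|\le4r_n\}$ then contains none of $X_1,\ldots,X_n$ if $d\ge3$. If $d=2$, it contains at most $\log^4n$ of them, and they are more than $n^{-3/5}$ apart. For $d\ge3$, (4.5) gives $|v_n|\to\infty$, which proves (iii).

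Let $B_n=\{t:|t-T_n|\le n^{-2/3}\}$. For $t\in B_n$ and $j\ne*$ we have $|X_j-t|\ge n^{-3/5}/3$. If $|X_j|>4r_n$, we also have $|X_j-t|\ge|X_j|/2$. We claim that
$$n^{-1}\sum_{j\notin D,\ j\ne*}Q(X_j-t)\to H\quad\text{uniformly in }t\in B_n\text{ and }|D|\le n^{1/4}.\tag{4.7}$$
The terms with $j\in D$ or $|X_j|\le4r_n$ contribute $O(n^{1/4+3/5-1})$ in total. Those with $4r_n<|X_j|\le\eta$ contribute at most $2E[|X_1|^{-1}I(|X_1|\le\eta)]+o(1)$. The rest are handled by uniform continuity and the strong law. Letting $\eta\to0$ proves (4.7).

The sum in (4.7) is the Hessian of the smooth part of the convex function $\sum_{j\notin D}|X_j-t|$. So if $g$ and $g'$ are subgradients of this function at $T_n$ and at any point $t$,
$$|g-g'|\ge cn\min(|t-T_n|,n^{-2/3}).\tag{4.8}$$

Put $w_j=n(T_{nj}-T_n)$. By (4.8), all the $w_j$ are bounded, and $|w_*|\le C\min(1,|\zeta_n|)$. For $j\ne*$, (4.7) turns the optimality condition for $T_{nj}$ into
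$$\zeta_n-U_{nj}+o(|w_j|)\in H(v_n+w_j)+\partial|v_n+w_j| .$$
Since $\Pi$ is Lipschitz, uniformly in $j\ne*$,
$$w_j=\Pi(\zeta_n-U_{nj})-\Pi(\zeta_n)+o(|w_j|).\tag{4.9}$$

The matrix $V_n$ is $1-n^{-1}$ times the empirical covariance matrix of the $w_j$. Moreover,
$$n^{-1}\sum_j|U_{nj}-U(X_j)|\le2|T_n|\,n^{-1}\sum_j|X_j|^{-1}\to0 .$$
The functions $u\mapsto\Pi(z-u)-\Pi(z)$ are uniformly bounded and equi-Lipschitz on the unit ball, so the strong law holds for them and their products uniformly in $z$. This proves (i), and also (ii) when $|\zeta_n|\ge1$.

Let $|\zeta_n|\le1$. By (4.6) and (4.9), $|w_j|\le C|\zeta_n|$ for all $j$. If $j\neq *$ and $U_{nj}^\tau\zeta_n\ge|\zeta_n|/2$, then $|\zeta_n-U_{nj}|\le1$ and $w_j=0$. If $U_{nj}^\tau\zeta_n\le-|\zeta_n|/2$, then $|\zeta_n-U_{nj}|\ge1+|\zeta_n|/2$ and $|w_j|\ge c|\zeta_n|$. Each case covers a proportion of the indices that is bounded below, because the empirical law of the $U_{nj}$ converges to a law with full support on the sphere. This completes (ii).

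Whenever $v_n$ is bounded, $X_*\to0$ and (4.7) gives $S_n(X_*)=\zeta_n+o(1)$. If $\zeta_n$ is bounded, so is $v_n=\Pi(\zeta_n)$. If $S_n(X_i)$ is bounded, (4.8) gives $|X_i-T_n|=O(1/n)$, so that $X_i=X_*$ and $v_n$ is bounded. This proves (iv). □

**Lemma 4.2.** *Let $d=2$. There is $r_0>0$ such that, for $|x|\le r_0$ and all $k\ge1$, $z$ and $\varepsilon>0$,*
$$P\{|S_k(x)-z|\le\varepsilon\}\le C(\varepsilon^2/k+e^{-ck}).\tag{4.10}$$
*If also $|z|+\varepsilon\le K$, then, with constants depending on $K$,*
$$P\{|S_k(x)-z|\le\varepsilon\}\le Ce^{-ck|x|^2}(\varepsilon^2/k+e^{-ck}),\tag{4.11}$$
*and the probability is at least $c\varepsilon^2/k$ when $|x|\le2k^{-1/2}$ and $k$ is large.*

**Proof.** Choose $r_0$ so that $f$ is bounded above and away from zero on $\{|x|\le2r_0\}$. The law of $U(X_1-x)$ is then a mixture that gives a fixed weight $\kappa>0$ to the uniform law on the circle. Thus $S_k(x)=Z+Z'$, where $Z$ is a sum of $M$ uniform unit vectors, $M$ is binomial $(k,\kappa)$, and $Z$ and $Z'$ are independent given $M$.

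The characteristic function of a uniform unit vector is the Bessel function $J_0(|\cdot|)$, whose fifth power is integrable on $\mathbf R^2$. By the local limit theorem for densities (Bhattacharya and Rao, 1976, Theorem 19.1), the sum of $m\ge5$ such vectors has a bounded density $p_m$, and $mp_m(m^{1/2}y)\to\pi^{-1}e^{-|y|^2}$ uniformly in $y$. Since $P(M<\kappa k/2)\le e^{-ck}$, (4.10) follows.

If $|x|\le2k^{-1/2}$, then $E|Z'|^2\le E|S_k(x)|^2\le Ck$. So with probability at least $1/2$, both $M\ge\kappa k/2$ and $|Z'|\le Ck^{1/2}$. On this event the conditional density of $S_k(x)$ is at least $c/k$ on the disc of radius $K$. This gives the lower bound.

For (4.11), split the sum into two halves. If $|S_k(x)|\le K$, one half differs from its mean by at least $(k|\lambda(x)|-K)/2$. By Hoeffding's inequality this has probability at most $Ce^{-ck|x|^2}$. Condition on that half and apply (4.10) to the other. □

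**Lemma 4.3.** *Let $d=2$, $z\in\mathbf R^2$, and let $c_n>0$ be nondecreasing with $\sum(nc_n)^{-1}=\infty$. Put $\varepsilon_n^2=1/\max(c_n,\log n)$. Almost surely, for infinitely many $n$ there is $i\le n$ with*
$$1\le n^{1/2}|X_i|\le2\quad\text{and}\quad|S_n(X_i)-z|\le\varepsilon_n .$$

**Proof.** We use the second moment form of the Borel–Cantelli lemma (Kochen and Stone, 1964). First, $\sum\varepsilon_n^2/n=\infty$. This is clear if $c_n>\log n$ eventually. Otherwise $\sum_{\sqrt n\le m\le n}\varepsilon_m^2/m\ge1/3$ for infinitely many $n$. We keep only those large $n$ with $\varepsilon_n^2\ge1/n$, which preserves divergence.

Let $Y_n$ count the indices $i$ in the statement. Conditioning on $X_i$ and using Lemma 4.2 gives $EY_n\ge c\varepsilon_n^2/n$.

Next consider $Y_nY_{n+k}$. The expected number of pairs $i\le n$, $j\le n+k$ with $X_i$ and $X_j$ in their respective annuli is $O(1)$, including the pairs with $i=j$. Given $X_i$ and $X_j$, the sum $S_n(X_i)$ has at least $n-2$ independent terms. Given these observations as well, $S_{n+k}(X_j)$ has at least $k-1$ further independent terms. By (4.10),
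$$EY_n^2\le C\frac{\varepsilon_n^2}{n},\qquad EY_nY_{n+k}\le C\frac{\varepsilon_n^2}{n}\Big(\frac{\varepsilon_{n+k}^2}{k}+e^{-ck}\Big).$$
The last factor has a bounded sum over $k\le n$, because $\varepsilon_{n+k}^2\le1/\log n$. For $k>n$ we have $1/k\le2/(n+k)$.

Hence, with $\nu_N=\sum_{n\le N}EY_n\to\infty$, we obtain $E(\sum_{n\le N}Y_n)^2\le C(\nu_N+\nu_N^2)$. By the Paley–Zygmund inequality, $\sum Y_n=\infty$ with positive probability, and therefore almost surely. □

**Proof of Theorem 3.3.** Part (i) follows from Lemma 4.1(i) and (iii).

Let $d=2$. By Lemma 4.1(iv) and (4.11), for every $K$,
$$P(|\zeta_n|\le K)\le n\int_{|x|\le r_0}P\{|S_{n-1}(x)|\le K+1\}f(x)dx+o(1)\to0 .$$
So $V_n\to_pV$. By Lemmas 4.3 and 4.1(iv), almost surely every rational $z$ is a limit point of $\zeta_n$. By Lemma 4.1(i), the set of limit points of $V_n$ is then the closure of $\Gamma(\mathbf R^2)$, which is $\Gamma(\mathbf R^2)\cup\{V\}$. □

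**Proof of Theorem 3.4.** (i) Apply Lemma 4.3 with $z=0$ and with $Kc_n$ in place of $c_n$. Infinitely often we have $T_n=X_i$, $n|T_n|^2\ge1$ and $|\zeta_n|^2\le1/(Kc_n)$. At these times Lemma 4.1(ii) gives $c_n\operatorname{tr}V_n\le C/K$ and $t_n^2/c_n\ge K/C$. Since $K$ is arbitrary, (i) follows.

(ii) By Lemma 4.1(ii), it is enough to show that for every $K$, almost surely for large $n$,
$$\min(1,|\zeta_n|^2)>K(1+n|T_n|^2)/c_n .$$
Monotonicity of $c_n$ and convergence of the series imply $c_n/\log n\to\infty$. By (4.5), the right side tends to zero. So a violation at a large $n$ forces $T_n=X_i$ for some $i$, with $|X_i|\le r_0$ and
$$|S_n(X_i)|^2\le\min\{1,\ K(1+n|X_i|^2)/c_n\}.$$
By (4.11), the probability that such an $i$ exists is at most
$$Cn\int_{\mathbf R^2} e^{-cn|x|^2}\Big(\frac{K(1+n|x|^2)}{nc_n}+e^{-cn}\Big)dx\le C\Big(\frac K{nc_n}+e^{-cn}\Big).$$
This is summable, and the Borel–Cantelli lemma completes the proof. □

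**Proof of Proposition 3.1.** Let $|D|=k=k_n$. The criterion for the reduced sample has a subgradient of norm at most $k+1$ at $T_n$. By (4.8), $T_{nD}\in B_n$. The gradient of its smooth part equals $\sum_{j\in D}U_{nj}+O(1)$ at $T_n$ and has norm at most one at $T_{nD}$. By (4.7), uniformly in $D$,
$$n(T_{nD}-T_n)=-(H^{-1}+o(1))\sum_{j\in D}U_{nj}+O(1).$$
Recall that $|\sum_jU_{nj}|\le1$ and $n^{-1}\sum_jU_{nj}U_{nj}^\tau\to\Sigma$. For a uniformly chosen $D$, the sum over $D$ therefore has mean $O(k/n)$ and covariance $k(\Sigma+o(1))$. Hence $V_{n,k}=V+o(1)+O(k^{-1/2})$ a.s. □
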